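\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem*{informalremark}{Informal Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Bad}{\mathcal{B}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Samp}{Samp}

\title{Efficient Derandomization of Discrete Digital Good Auctions\\
from Advice or Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study truthful auctions of a digital good to $n$ bidders whose bids come from
a list of polynomially many values in $[0,h]$. Assume that $\mathsf E$ requires
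nondeterministic circuits of exponential size. We show that \emph{every} random
polynomial time auction then has a deterministic polynomial time counterpart
which, on every bid vector, earns the expected revenue $R$ of the original up to
an additive loss of $O(n^\eta(\sqrt{hR}+h))$, for any fixed $\eta>0$. With no
assumption we obtain deterministic auctions of polynomial circuit size, with loss
$O(\sqrt{hR\log n}+hn^\eta)$. Earlier general derandomizations take exponential
time. Removing the assumption from the first result would prove
$\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$. For random auctions that are not
required to be efficient, a loss of $\Omega(h\sqrt n)$ can be unavoidable.
\end{abstract}

\section{Introduction}

A seller who sets prices by tossing coins cannot, in general, toss them once and
for all. Suppose that each of $n$ customers values a download at \$1 or at \$2,
and that each is offered one of these two prices at random. Fix an outcome of the
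coins in which half of the offers are \$2. It may be that exactly the customers
with the low value got the high offer. The seller then collects \$$n/2$, although
the random prices earn \$$n$ in expectation from the same customers.

This difficulty has been present since the beginning of prior free auction
design. Goldberg et al.~\cite{GHKSW} gave random truthful auctions that compete
with the best fixed price, and proved that symmetric deterministic auctions cannot
do so. Aggarwal et al.~\cite{AFGHIS} discovered that asymmetry can take the place
of randomness. A truthful price may depend on all bids except that of its
recipient, so the bidders are in the position of players in a hat guessing game.
From such a game they derived a general derandomization, which loses a factor of
$4$ and an additive term. It requires solving a flow problem of exponential size.
In polynomial time they derandomized one particular auction.

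Ben-Zwi, Newman and Wolfovitz~\cite{BNW} removed the factor of $4$. For integer
bids up to $h$ their derandomization has only an additive loss of
$\widetilde O(h\sqrt n)$. It applies the Lov\'asz local lemma to one event for each
bid vector, and so it is not efficient either. Ben-Zwi and Newman~\cite{BN}
derandomized, in polynomial time, one auction for the two bid values $1$ and $h$,
and obtained the optimal loss $\Theta(\sqrt{nh})$ against the best fixed price.
They asked whether there is a general exact derandomization, and whether hat games
are relevant to other kinds of auctions.

In these works the general methods are inefficient, and the efficient methods are
tailored to a single auction. This leaves open the analogue for auctions of the
question whether $\mathsf P=\mathsf{BPP}$: can a seller who is limited to
polynomial time gain much from randomness?

\subsection{Our Results}

We give a general and efficient derandomization for auctions with polynomially
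many bid values. Let the values lie in $[0,h]$, let $R(b)$ be the expected revenue
of a random polynomial time auction on the bid vector $b$, and fix $\eta>0$. If
$\mathsf E$ requires nondeterministic circuits of exponential size, then some
deterministic polynomial time auction earns
\[
R(b)-O\bigl(n^\eta(\sqrt{hR(b)}+h)\bigr)
\]
on every $b$. The assumption is the standard one that yields
$\mathsf{AM}=\mathsf{NP}$~\cite{SU}. The random auction need not be symmetric,
and its prices may change arbitrarily when a single bid changes.

Unconditionally, there is a deterministic auction of polynomial circuit size with
loss $O(\sqrt{hR(b)\log n}+hn^\eta)$. A randomized preprocessing step, which runs
in polynomial time and sees no bids, finds it with probability at least
$1-2^{-n}$. Since $R(b)\le hn$, this attains the $\widetilde O(h\sqrt n)$ bound
of~\cite{BNW} efficiently, and improves on it when $R(b)$ is much smaller than
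$hn$.

Both results follow from a theorem on hat games with arbitrary efficiently
computable scores. That theorem also applies to combinatorial auctions with
polynomially many possible valuations and $n^{\Omega(1)}$ copies of each item.

We add two limitations. First, an unconditional polynomial time derandomization,
even for two bid values and with loss $o(n)$, would imply
$\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$. Second, there is no general exact
derandomization: some random auction with $2n$ bid values forces a loss of
$\Omega(h\sqrt n)$ on all deterministic auctions. We do not claim that this random
auction is efficient.

\subsection{Why a Generator Is Not Enough}

An algorithm is usually derandomized by running it on all seeds of a pseudorandom
generator and taking the majority or the best result. Here the best seed depends
on all of the bids, so selecting it destroys truthfulness. Adleman's
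argument~\cite{Adleman} fails as well, since the example above shows that no
single choice of coins need suit all inputs. Each bidder's coins must be computed
from the other bids.

We proceed in two steps. We first choose coins that may fail on many bid vectors,
but on at most $n^K$ vectors in any Hamming ball of radius $r$, where $K$ does not
grow with the constant $r$. We then show that failures this sparse can be repaired
locally, by changing the coins of $O(n^{K/r})$ bidders on each vector.

Several ingredients have a history. A random pass followed by local repairs is the
plan of Beck's algorithm for the local lemma~\cite{Beck}, and Alon et
al.~\cite{ARVX} implement that plan locally with bounded independence. Our
unconditional result is in their spirit. The main work lies in making the first
step deterministic. There we use generators against nondeterministic tests, as do
Klivans and van Melkebeek~\cite{KvM}, and we extract seeds from the input, as do
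Goldreich and Wigderson~\cite{GW}. Our tests guess values that they are too weak
to compute, a device that also appears in~\cite{BDL}.

\section{Preliminaries}

There are $n$ bidders. Their bids come from a list $V$ of $k$ nonnegative
rationals, the largest of which is $h>0$. We identify $V$ with
$[k]=\{1,\dots,k\}$ when convenient. For $b\in V^n$, the vector $b_{-i}$ is $b$
with its $i$th entry hidden. Distances and balls in $V^n$ refer to the Hamming
metric, so a ball of radius $r$ has at most $(nk)^r$ points. We read $\log$ as
$\lceil\log_2\rceil$.

\begin{definition}[Auction]
A \emph{random auction} draws a uniform bit string $\omega$ and offers bidder $i$
a price $p_i(b_{-i},\omega)\ge0$. The bidder buys, and pays this price, if it is
at most $b_i$. The \emph{revenue} is the sum of the payments, and $R(b)$ is its
expectation. The auction is \emph{deterministic} if it does not use $\omega$. It
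is \emph{$c$-bounded} if the list $V$ and a circuit computing the prices can be
written down in $n^c$ bits.
\end{definition}

This bid independent form is the standard description of truthful digital good
auctions~\cite{GHKSW}.

\begin{definition}[Hardness assumption]
The \emph{hardness assumption} states that for some language in
$\mathsf E=\mathsf{DTIME}(2^{O(m)})$ and some $\beta>0$, and for all large $m$, no
nondeterministic circuit of size $2^{\beta m}$ decides the language on inputs of
length $m$.
\end{definition}

\begin{definition}[Pseudorandom list]
An \emph{$N$-list} is a list of $T$ strings in $\{0,1\}^N$, where $T\ge N$ is a
power of two, with the following property. For every nondeterministic circuit of
size at most $N$, the fraction of the list that it accepts is within $1/N$ of the
fraction of $\{0,1\}^N$ that it accepts.
\end{definition}

There are $2^{O(N\log N)}$ such circuits. By Hoeffding's inequality, for large $N$
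a list of $2^{4\log N}$ uniform strings is an $N$-list with probability at least
$1-4^{-N}$. We use four published results.

\begin{fact}[Shaltiel and Umans~\cite{SU}]\label{f:prg}
Under the hardness assumption, an $N$-list can be computed in time polynomial in
$N$.
\end{fact}

\begin{fact}[Bellare and Rompel~\cite{BR}]\label{f:tail}
Let $t\ge4$ be even, and let $X$ be a sum of $t$-wise independent variables in
$[0,1]$, with $\Ex X=\mu$. Then
$\Pr[|X-\mu|\ge A]\le 8((t\mu+t^2)/A^2)^{t/2}$. In particular, for every $J>0$,
\[
\Pr\bigl[|X-\mu|\ge J(1+\sqrt\mu)\bigr]\le 8(t/J)^t .
\]
\end{fact}

\begin{fact}[Guruswami, Umans and Vadhan~\cite{GUV}]\label{f:samp}
There is an absolute constant $\gamma\in(0,1/2]$ with the following property. Let
$q,T\ge2$ be powers of two, let $m\ge2\log T$, and let $q\ge m^{1/\gamma}$. There
is a map $\Samp:\{0,1\}^m\times[q]\to[T]$, computable in time polynomial in $m$
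and $\log q$, such that for every $Q\subseteq[T]$ with $|Q|\le q^{-\gamma}T/2$,
fewer than $T^2$ strings $a$ satisfy
\[
|\{y\in[q]:\Samp(a,y)\in Q\}|>q^{1-\gamma}.
\]
\end{fact}

This is the sampler form of their extractor, which extracts half of the
min-entropy of an $m$-bit source with error $\delta$ and seed length
$O(\log(m/\delta))$. Take min-entropy $2\log T$ and $\delta=q^{-\gamma}/2$. For
small $\gamma$ the seed fits in $\log q$ bits. The uniform distribution on $T^2$
strings as above would contradict the error bound.

\begin{fact}[Barak et al.~\cite{BKSSW}, Raz~\cite{Raz}, Zuckerman~\cite{Zuck}]
\label{f:cond}
For all constants $\gamma,\varepsilon\in(0,1/2]$ there are constants $D$ and
$\kappa>0$ with the following property. For every large power of two $J$ one can
compute, in time polynomial in $J$, a power of two $q\in[J^\kappa,J^2]$ and maps
$y_1,\dots,y_D:[J]\to[q]$ such that, for all sets $Y_1,\dots,Y_D\subseteq[q]$ of
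size at most $q^{1-\gamma}$,
\[
|\{v\in[J]: y_j(v)\in Y_j\text{ for all }j\}|<J^\varepsilon .
\]
\end{fact}

This restates their somewhere condenser. The condenser has a constant number of
outputs of linear length. It maps each source of min-entropy rate $\varepsilon$ to
within $o(1)$ of a mixture of distributions in each of which some output has rate
$1-\gamma/2$. On such a source, all outputs fall in their sets $Y_j$ with
probability at most $q^{-\gamma/2}+o(1)<1$, which gives the displayed bound.
Taking $Y_j$ to be the image of $y_j$ then shows that $q^{1-\gamma}<J$, and so
$q\le J^2$.

\section{Derandomizing Auctions}

We work with the following \emph{scored hat game}. Each of $n$ players wears a hat
with a color in $[k]$, and $b$ denotes the vector of colors. Player $i$ sees
$b_{-i}$ and names a bit string $\omega_i$ of a fixed length, which we call a
\emph{coin}. There are $Z$ scores. Player $i$ contributes a rational number
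$f_z(i,b,\omega_i)\in[0,1]$ to score $z$, where $f$ is given by a circuit. For a
set $I$ of players and a vector $u$ of $n$ coins, put
\[
\mu_{z,I}(b)=\sum_{i\in I}\Ex_\omega f_z(i,b,\omega),\qquad
\err_{z,I}(b,u)=\Bigl|\sum_{i\in I}f_z(i,b,u_i)-\mu_{z,I}(b)\Bigr| .
\]
We omit $I$ when it is the set of all players. A \emph{strategy} is a map $\sigma$
from color vectors to coin vectors whose $i$th coordinate depends only on
$b_{-i}$. The players want all errors to be small on every $b$. The game is
\emph{$c$-bounded} if $k$, $Z$ and the size of the circuit are at most $n^c$.

Our main theorem and its version for games follow. The implied constants and the
degrees of the polynomials depend only on $c$, on $\eta$ and, where it is used, on
the hardness assumption.

\begin{theorem}\label{t:auction}
Fix $c\ge1$ and $\eta>0$. Given a $c$-bounded random auction with expected revenue
$R$, a circuit for a deterministic auction can be constructed in either of the
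following ways.
\begin{enumerate}
\item In randomized polynomial time, so that with probability at least $1-2^{-n}$
its revenue is, simultaneously for all $b$, at least
\[
R(b)-O\bigl(\sqrt{hR(b)\log n}+hn^\eta\bigr).
\]
\item Under the hardness assumption, in deterministic polynomial time, so that its
revenue is, for all $b$, at least
\[
R(b)-O\bigl(n^\eta(\sqrt{hR(b)}+h)\bigr).
\]
\end{enumerate}
\end{theorem}

If $V$ and the random prices are computed by a uniform polynomial time algorithm,
then part 2 gives a uniform polynomial time deterministic auction.

\begin{theorem}\label{t:game}
Fix $c\ge1$ and $\eta>0$. Given a $c$-bounded scored hat game, a circuit for a
strategy $\sigma$ can be constructed in either of the following ways.
\begin{enumerate}
\item In randomized polynomial time, so that with probability at least $1-2^{-n}$,
for all $b$ and $z$,
\[
\err_z(b,\sigma(b))=O\bigl(\sqrt{\mu_z(b)\log n}+n^\eta\bigr).
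\]
\item Under the hardness assumption, in deterministic polynomial time, so that for
all $b$ and $z$,
\[
\err_z(b,\sigma(b))=O\bigl(n^\eta(1+\sqrt{\mu_z(b)})\bigr).
\]
\end{enumerate}
\end{theorem}

To deduce Theorem~\ref{t:auction}, use a single score, and let $f(i,b,\omega)$ be
the payment of bidder $i$ divided by $h$. This game is $O(c)$-bounded and has
$\mu(b)=R(b)/h$. Offer bidder $i$ the price $p_i(b_{-i},\sigma_i(b_{-i}))$. This
price does not depend on $b_i$, and the revenue is within $h\cdot\err(b,\sigma(b))$
of $R(b)$.

We prove Theorem~\ref{t:game} next, and then turn to other auctions and to the
lower bounds.

\subsection{A Strategy}

We may assume that $c$ and $1/\eta$ are integers. Errors never exceed $n$, so we
may also assume that $n$ is larger than any given constant. The pseudorandom lists
below come from Fact~\ref{f:prg} in part 2. Part 1 uses only two lists, both with
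$N\ge n$, and draws them at random. Running times are measured with these lists,
and any other fixed random choices, given.

\subsubsection{Short Coins and Good Vectors}

For fixed $z,i,b$ and $\tau\in[0,1]$, the condition $f_z(i,b,\omega)>\tau$ is
decided by a circuit of polynomial size. Take an $N$-list, where $N$ is a
polynomial that exceeds this size, the length of $\omega$, and $n$. Restrict the
coins to the (truncated) entries of the list. Integrating over $\tau$ shows that
each $\Ex_\omega f_z(i,b,\omega)$ changes by at most $1/n$. Thus each $\mu_z(b)$
changes by at most $1$, which does not affect the theorem.

Index the list by a field $\F$ of characteristic two. From now on a coin is an
element of $\F$, where $|\F|\ge n$. There is a constant $c_1$ such that $|\F|$ and
the size of the circuit for $f$ are at most $n^{c_1}$. In particular, every
$\mu_{z,I}(b)$ can be computed exactly in polynomial time.

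For a function $\Delta$, call $u\in\F^n$ \emph{$\Delta$-good for $b$} if
$\err_z(b,u)\le\Delta(\mu_z(b))$ for all $z$. For an integer $C\ge1$ let
\[
\Delta_C(\mu)=C\bigl(\sqrt{\mu\log n}+\log n\bigr).
\]
By Bernstein's inequality, for every $b$ and a uniform $u$,
\begin{equation}\label{e:bern}
\Pr[u\text{ is not $\Delta_C$-good for }b]\le 2Zn^{-C/3}.
\end{equation}
For $C_0=3c+3$ this is at most $1/2$. Being $\Delta_{C_0}$-good for $b$ is decided
by a circuit of polynomial size, so a second list contains, for every $b$, a
vector that is $\Delta_{C_0}$-good for $b$. Let $u^*(b)$ be the first such vector.
The map $u^*$ is computable in polynomial time. It is not a strategy, since each of
its coordinates depends on all of $b$.

\subsubsection{Repairing Sparse Failures}

A vector $b$ on which a strategy fails would like its players to use $u^*(b)$.
Each player, however, has $k$ candidates for the true vector, and their requests
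may conflict. The next lemma resolves the conflicts by priority.

\begin{lemma}\label{l:repair}
Let $r$ be a positive integer constant. Let $\Delta\ge\Delta_{C_0}$ be such that
$\Delta$-goodness is decidable in polynomial time. Let $\sigma$ be a polynomial
time strategy, and let $\Bad$ be the set of $b$ for which $\sigma(b)$ is not
$\Delta$-good. Suppose that every ball of radius $r$ contains at most $n^{\eta r}$
points of $\Bad$. Then $\sigma$ can be converted to a polynomial time strategy
$\sigma'$ such that, for all $b$ and $z$,
\[
\err_z(b,\sigma'(b))\le\Delta(\mu_z(b))+4r\lceil n^\eta\rceil .
\]
\end{lemma}

\begin{proof}
Let $\theta=\lceil n^\eta\rceil\ge2$, and define the priority of a vector $b$ by
\[
W(b)=\sum_{x\in\Bad,\ \dist(x,b)\le r-1}\theta^{-\dist(x,b)} .
\]
It is computable in polynomial time, and $W(b)\ge1$ for $b\in\Bad$. Player $i$
computes $W$ on the $k$ vectors that are consistent with $b_{-i}$. If all of these
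priorities are below $1$, the player follows $\sigma$. Otherwise the player takes
the vector $b'$ of largest priority among the $k$, breaking ties
lexicographically, and names the $i$th coordinate of $u^*(b')$. This defines a
strategy $\sigma'$.

Fix $b$ and put $M=\max\{1,W(b)\}$. Call player $i$ \emph{disturbed} if
$W(b')\ge M$ for some $b'$ that differs from $b$ exactly in coordinate $i$. We
show that at most $4r\theta$ players are disturbed. Let
\[
U_i=\sum_{x\in\Bad,\ \dist(x,b)\le r,\ x_i\ne b_i}\theta^{-\dist(x,b)} .
\]
Each $x$ appears in at most $r$ of these sums. The points of $\Bad$ at distance
exactly $r$ from $b$ have total weight at most $n^{\eta r}\theta^{-r}\le1$. Hence
\begin{equation}\label{e:sumU}
\sum_i U_i\le r(W(b)+1)\le2rM .
\end{equation}
Now let $b'$ differ from $b$ exactly in coordinate $i$, and let $x$ contribute to
$W(b')$. If $x_i=b_i$, then $\dist(x,b)=\dist(x,b')-1$. If $x_i\ne b_i$, then
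$\dist(x,b)\le\dist(x,b')+1\le r$. Summing over the two cases gives
\[
W(b')\le W(b)/\theta+\theta U_i\le M/2+\theta U_i .
\]
A disturbed player therefore has $U_i\ge M/(2\theta)$, and by~\eqref{e:sumU} there
are at most $4r\theta$ such players.

If $W(b)<1$, then $b\notin\Bad$ and all undisturbed players follow $\sigma(b)$. If
$W(b)\ge1$, then all undisturbed players follow $u^*(b)$. In both cases
$\sigma'(b)$ differs from a $\Delta$-good vector in at most $4r\theta$
coordinates, and each coordinate changes a score by at most $1$.
\end{proof}

\subsubsection{A Random Strategy}

\begin{proof}[Proof of Theorem~\ref{t:game}, part 1]
Let $r=(c+3)/\eta$ and $t=n(\log k+2)$. Choose a constant $C\ge C_0$ for which the
right side of~\eqref{e:bern} is at most $(nk)^{-r}/2$. Draw the coins
$\sigma_i(b_{-i})$, indexed by all pairs $(i,b_{-i})$, so that they are uniform
and $tn$-wise independent. This takes polynomial time and randomness: encode the
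pairs as elements of a binary field of size $2^{\mathrm{poly}(n)}$, evaluate a
random polynomial of degree less than $tn$, and keep $\log|\F|$ bits.

Let $\Bad$ be the set of $b$ for which $\sigma(b)$ is not $\Delta_C$-good. If a
ball of radius $r$ contains $tnk$ points of $\Bad$, then a greedy choice finds $t$
of them at pairwise distance at least $2$. Any $t$ vectors at pairwise distance at
least $2$ use $tn$ distinct pairs $(i,b_{-i})$, and so they belong to $\Bad$
independently. The probability that some ball contains $tnk$ points of $\Bad$ is
thus at most
\[
k^n\cdot(nk)^{rt}\cdot\bigl((nk)^{-r}/2\bigr)^t=k^n2^{-t}\le4^{-n}.
\]
Otherwise Lemma~\ref{l:repair} applies, since $tnk\le n^{c+3}=n^{\eta r}$.
Counting also the two lists, the probability of failure is at most
$3\cdot4^{-n}\le2^{-n}$.
\end{proof}

\subsubsection{Derandomization}

We now construct a strategy with sparse failures deterministically. Each coin is a
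sum of a constant number of terms, one for each \emph{level}. At every level the
players are divided into blocks. The players of a block share a low degree
polynomial, which they select from a pseudorandom list using only hats that all of
them see.

\paragraph{Blocks and levels.}
Let $S=5/\eta$, and let $J$ be the power of two with $n^{1/S}\le J<2n^{1/S}$. Give
the players distinct names in $[J]^S$. A \emph{block of depth $s$} is a word in
$[J]^s$. We also view it as the set, possibly empty, of players whose names begin
with that word. The blocks form a $J$-ary tree whose root holds all the players
and whose leaves hold at most one player each.

Take $\gamma$ from Fact~\ref{f:samp}, and apply Fact~\ref{f:cond} with
$\varepsilon=1/S$ to obtain $q$ and $y_1,\dots,y_D$. A \emph{level} is a pair
$(s,j)\in[S]\times[D]$. Number the levels $\ell=1,\dots,L$, where $L=SD$, so that
their depths $s(\ell)$ are nonincreasing.

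\paragraph{Parameters.}
The order of the following choices matters.
\begin{enumerate}
\item For $\ell=1,\dots,L$ in turn, let $G_\ell$ be an $N_\ell$-list, of length
$T_\ell$, where
\[
N_\ell=n^{c_2}(1+T_1+\dots+T_{\ell-1}).
\]
The constant $c_2\ge1$ depends only on $c$ and $c_1$, and is specified in the
proof of Claim~\ref{c:few}. As $L$ is constant, $T_1\le\dots\le T_L$ are
polynomial in $n$.
\item Choose an integer constant $r$ such that $LJ^ST_L^2\le n^{\eta r}$ for large
$n$.
\item Put $t_{L+1}=0$. For $\ell=L,\dots,1$ in turn, choose an even constant
$t_\ell\ge t_{\ell+1}+4$ such that, for large $n$,
\begin{equation}\label{e:t}
(nk)^r\cdot Z\cdot J^S\cdot|\F|^{t_{\ell+1}}\cdot8(t_\ell/J)^{t_\ell}\le1/n .
\end{equation}
This is possible because $J\ge n^{1/S}$. Let $\mathcal P_\ell$ be the space of
polynomials over $\F$ of degree less than $t_\ell$, so that
$\mathcal P_1\supset\dots\supset\mathcal P_{L+1}=\{0\}$. We read the first
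$t_\ell\log|\F|$ bits of an entry of $G_\ell$ as a member of $\mathcal P_\ell$.
\item Let $p$ be a prime with $\max\{n,k\}<p\le2\max\{n,k\}$. For a block $P$ put
\[
\varphi_P(b)=\Bigl(\sum_{i\notin P}b_i\,i^e\bmod p\Bigr)_{e=0}^{2r-1}.
\]
Write this as a string of $m=O(\log n)$ bits, padded so that $m\ge2\log T_L$. Let
$\Samp_\ell:\{0,1\}^m\times[q]\to[T_\ell]$ be given by Fact~\ref{f:samp}, which
applies because $q\ge J^\kappa$.
\end{enumerate}
Vandermonde matrices are nonsingular. Hence $\varphi_P$ separates any two distinct
vectors that agree on $P$ and are at distance at most $2r$.

\paragraph{The strategy.}
Fix distinct $\xi_1,\dots,\xi_n\in\F$. Consider a player $i$ and a level
$\ell=(s,j)$. Let $P$ be the block of depth $s-1$ that contains $i$, and let $v$
be the $s$th letter of the name of $i$. Define
\[
g^b_{\ell,i}=G_\ell\bigl(\Samp_\ell(\varphi_P(b),y_j(v))\bigr)\in\mathcal P_\ell,
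\qquad
\sigma_i(b)=\sum_{\ell=1}^L g^b_{\ell,i}(\xi_i).
\]
Since $i\in P$, the polynomial $g^b_{\ell,i}$ does not depend on $b_i$. Thus
$\sigma$ is a polynomial time strategy. Note also that $g^b_{\ell,i}$ is the same
for all players in a block of depth $s(\ell)$.

\begin{lemma}\label{l:sparse}
Let $\Delta(\mu)=J^5(1+\sqrt\mu)$. Every ball of radius $r$ contains at most
$n^{\eta r}$ vectors $b$ for which $\sigma(b)$ is not $\Delta$-good.
\end{lemma}

\begin{proof}
Fix a ball of radius $r$, with center $x$. Call $g\in\mathcal P_\ell$
\emph{dangerous at level $\ell$} if there are a vector $b$ in the ball, a score
$z$, a block $I$ of depth $s(\ell)$ and a polynomial $g'\in\mathcal P_{\ell+1}$
for which the coins
\begin{equation}\label{e:coins}
u_i=\sum_{\ell'<\ell}g^b_{\ell',i}(\xi_i)+g(\xi_i)+g'(\xi_i)
\end{equation}
violate the inequality
\begin{equation}\label{e:block}
\err_{z,I}(b,u)\le J\Bigl(1+\sqrt{\mu_{z,I}(b)}\Bigr).
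\end{equation}
Let $Q_\ell\subseteq[T_\ell]$ be the set of indices of the entries of $G_\ell$
that are dangerous at level $\ell$.

\begin{claim}\label{c:few}
$|Q_\ell|\le2T_\ell/n$.
\end{claim}

\begin{proof}
Fix $b,z,I,g'$, and let $g$ be uniform in $\mathcal P_\ell$. The
coins~\eqref{e:coins} are then uniform and $t_\ell$-wise independent. By
Fact~\ref{f:tail}, inequality~\eqref{e:block} fails with probability at most
$8(t_\ell/J)^{t_\ell}$. A union bound and~\eqref{e:t} show that a uniform $g$ is
dangerous with probability at most $1/n$.

Dangerous polynomials are recognized by a nondeterministic circuit. It has the
center $x$, the prime $p$, the maps $y_j$ and the polynomials listed in
$G_1,\dots,G_{\ell-1}$ wired in. It guesses $b,z,I,g'$, checks that
$\dist(b,x)\le r$, computes the coins~\eqref{e:coins}, and checks
that~\eqref{e:block} fails.

We bound its size. Computing the coins takes $O(n)$ evaluations of maps
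$\varphi_P$, each of size $n\,\mathrm{polylog}\,n$; $O(n)$ evaluations of samplers
and of polynomials, each of size $\mathrm{polylog}\,n$; and, for every
$\ell'<\ell$, $n$ lookups of size $T_{\ell'}\,\mathrm{polylog}\,n$. Given the
coins, checking~\eqref{e:block} takes a polynomial size whose degree depends only
on $c$ and $c_1$. The constants $L$, $r$ and $t_1,\dots,t_L$ affect only constant
and polylogarithmic factors. So for some $c_2$ that depends only on $c$ and $c_1$,
the circuit has size at most $N_\ell$ for all large $n$. It therefore accepts at
most a fraction $1/n+1/N_\ell\le2/n$ of the list $G_\ell$.
\end{proof}

Let $X_\ell$ be the set of strings $a\in\{0,1\}^m$ such that
$\Samp_\ell(a,y)\in Q_\ell$ for more than $q^{1-\gamma}$ values of $y$. We have
$q^\gamma\le J\le n/4$, so Claim~\ref{c:few} and Fact~\ref{f:samp} give
$|X_\ell|<T_\ell^2$.

Say that $b$ \emph{touches} a block if it differs from $x$ on some player of that
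block. Call a vector $b$ in the ball \emph{exceptional} if
$\varphi_P(b)\in X_\ell$ for some level $\ell$ and some block $P$ of depth
$s(\ell)-1$ that $b$ does not touch. The map $\varphi_P$ is injective on the
vectors of the ball that do not touch $P$. Hence there are at most
$LJ^ST_L^2\le n^{\eta r}$ exceptional vectors. It remains to show that $\sigma(b)$
is $\Delta$-good for every other $b$ in the ball. Fix such a $b$.

Consider a block $I$ of depth $s\ge1$, and let it be the $v$th child of $P$. Call
$I$ \emph{safe} if
\[
\Samp_\ell(\varphi_P(b),y_j(v))\notin Q_\ell
\quad\text{for some level }\ell=(s,j).
\]
In that case the polynomial $g$ shared by the players of $I$ at level $\ell$ is
not dangerous. Every later level has depth at most $s$, so its polynomial is also
shared by all of $I$. The sum $g'$ of these later polynomials lies in
$\mathcal P_{\ell+1}$. On $I$, the coins $\sigma(b)$ thus have the
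form~\eqref{e:coins}. We conclude that a safe block satisfies~\eqref{e:block} with
$u=\sigma(b)$, for every $z$.

Suppose that $b$ does not touch the block $P$ of depth $s-1$. For each level
$\ell=(s,j)$ let $Y_j=\{y:\Samp_\ell(\varphi_P(b),y)\in Q_\ell\}$. Since $b$ is
not exceptional, $|Y_j|\le q^{1-\gamma}$. The $v$th child of $P$ is unsafe exactly
when $y_j(v)\in Y_j$ for all $j$. By Fact~\ref{f:cond}, $P$ has fewer than
$J^{1/S}$ unsafe children.

Call the root \emph{open}, and recursively call every unsafe child of an open
block open. Let $n_s$ be the number of open blocks of depth $s$. The vector $b$
touches at most $r$ blocks of each depth, so
\[
n_0=1,\qquad n_s\le J^{1/S}n_{s-1}+rJ .
\]
It follows that $n_s\le J^{s/S}(1+srJ)=O(J^2)$ for all $s\le S$. The safe children
of open blocks are pairwise disjoint, and there are $O(J^3)$ of them. They cover
all players except the $O(J^2)$ players in open leaves. Sum~\eqref{e:block} over
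these safe blocks and apply the Cauchy--Schwarz inequality. For large $n$ this
gives
\[
\err_z(b,\sigma(b))\le J\Bigl(O(J^3)+\sqrt{O(J^3)\,\mu_z(b)}\Bigr)+O(J^2)
\le J^5\bigl(1+\sqrt{\mu_z(b)}\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:game}, part 2]
For large $n$, the function $\Delta$ of Lemma~\ref{l:sparse} is at least
$\Delta_{C_0}$. Apply Lemma~\ref{l:repair} to $\sigma$, and note that
$J^5\le32n^\eta$.
\end{proof}

\begin{informalremark}
All the terms of a coin are functions of the same bids, so one may fear that a bad
term cancels a good one. Two opposite orders prevent this. Later levels use
stronger lists, so their tests can compute the earlier terms. Earlier levels use
higher degrees, so their tests can afford to guess the later terms.

Nondeterminism also lets a single test cover the whole ball, with a size whose
exponent does not depend on the radius. This is why $r$ can be chosen after the
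lists, and large enough for the repair to be cheap.
\end{informalremark}

\subsection{Other Auctions}

Theorem~\ref{t:game} preserves many scores at once, and some of them can enforce
supply constraints. Consider a combinatorial auction with at most $n^c$ items and
$B\le n$ copies of each. A bidder receives at most one copy of each item.
Valuations come from a public list of at most $n^c$ functions, which take values in
$[0,h]$ and vanish on the empty bundle. A mechanism is \emph{universally truthful}
if it is truthful for every fixed value of its coins. We call it \emph{admissible}
if it always respects the supply and charges each bidder between zero and the
value of the bundle received.

\begin{corollary}
Fix $c$ and $\eta>0$, and make the hardness assumption. Suppose that the
valuations and an admissible, universally truthful mechanism are given by circuits
of size $n^c$. One can construct in polynomial time an admissible, truthful,
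deterministic mechanism whose welfare on every $b$ is at least
\[
\bigl(1-O(n^\eta/\sqrt B)\bigr)X(b)-O\bigl(n^\eta(\sqrt{hX(b)}+h)\bigr),
\]
where $X(b)$ is the expected welfare of the given mechanism. The same mechanism
satisfies the corresponding bound for revenue.
\end{corollary}

\begin{proof}
Modify the given mechanism so that, with probability $\delta$, it allocates and
charges nothing. Use one score for welfare, one for revenue (both divided by $h$),
and one for the number of copies sold of each item. Let $\sigma$ be the strategy
from part 2 of Theorem~\ref{t:game}, and let $C\ge1$ be its implied constant. Give
bidder $i$ the bundle and the payment that the modified mechanism assigns to $i$
on input $b$ with coins $\sigma_i(b_{-i})$. Bidder $i$ cannot influence these
coins, so the result is truthful.

At most $(1-\delta)B+2Cn^\eta\sqrt B$ copies of each item are sold. Let $\delta$
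be the least integer power of two that is at least $2Cn^\eta/\sqrt B$. Then the
supply is respected, and the other two scores give the stated bounds. If
$\delta\ge1$, the bounds are met by selling nothing.
\end{proof}

No such statement can hold for all mechanism design problems.
Dobzinski~\cite{Dob} gave a setting with an unbounded gap between efficient
universally truthful mechanisms and efficient deterministic ones.

\subsection{Lower Bounds}

We first show that an unconditional version of part 2 of Theorem~\ref{t:auction}
would prove circuit lower bounds. As in the lower bound of~\cite{BN}, we use a
distribution of bids under which no price earns more than $1$ in expectation.

\begin{theorem}
Suppose that for every random polynomial time auction with bids in $\{1,2\}$ there
is a deterministic polynomial time auction with revenue at least $R(b)-o(n)$ on all
$b$. Then $\mathsf{BPP}=\mathsf{ZPP}$, $\mathsf{MA}=\mathsf{NP}$ and
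$\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$.
\end{theorem}

\begin{proof}
Let $A$ be a randomized polynomial time algorithm with a one bit output. Say that
$x\in\{0,1\}^m$ \emph{has answer $\beta$} if $A(x)=\beta$ with probability at
least $2/3$. Define an auction for $n=m+N$ bidders, where $N=m^2$. (For other $n$
it offers everyone the price $1$.) The first $m$ bids encode $x$, and these
bidders are offered $1$. Let $y$ be the vector of the other $N$ bids, and let its
\emph{parity} be the number of $2$'s in it modulo two. The auction computes the
answer of $x$ by majority vote, with error probability at most $1/m$. It offers
each of the last $N$ bidders the value that this bidder would have to bid for the
parity of $y$ to equal the computed bit.

If $x$ has answer $\beta$ and $y$ has parity $\beta$, the expected revenue is at
least $(1-1/m)\sum_iy_i$. Take a deterministic auction as in the hypothesis, and
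let $U(x,y)$ be $\sum_iy_i$ minus its revenue from the last $N$ bidders. The first
$m$ bidders pay at most $2m$. So for such $x$ and $y$, and for large $m$,
\[
U(x,y)\le4m+o(n)<N/4 .
\]

Now fix any $x$ and let $y$ be uniform. Each of the last $N$ bidders bids $3/2$
and pays at most $1$ in expectation. Thus $\Ex\,U\ge N/2$. Since $U\le2N$, we have
$U\ge N/4$ with probability at least $1/8$. If $x$ has an answer, then any $y$
with $U(x,y)\ge N/4$ certifies that this answer differs from the parity of $y$.

These certificates can be checked in deterministic polynomial time and found by
sampling, so $\mathsf{BPP}=\mathsf{ZPP}$. Appending a certificate to Merlin's
message gives $\mathsf{MA}=\mathsf{NP}$. Finally,
$\mathsf{NEXP}\subseteq\mathsf{P/poly}$ implies
$\mathsf{NEXP}=\mathsf{MA}$~\cite{IKW}, and $\mathsf{NEXP}=\mathsf{NP}$
contradicts the nondeterministic time hierarchy theorem.
\end{proof}

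The second bound concerns auctions with no limit on running time. Its proof adapts
the volume argument of Lov\'asz, Spencer and Vesztergombi~\cite{LSV}.

\begin{theorem}\label{t:lower}
For every large $n$ there is a random auction, with $2n$ integer bid values and
$h\le3n^2$, such that every deterministic auction has revenue at most
$R(b)-\Omega(h\sqrt n)$ on some $b$.
\end{theorem}

\begin{proof}
Put $H=n^2$ and $k=2n$. The values are $H+1,\dots,H+n$, on which we set $\chi=-1$,
and $2H+1,\dots,2H+n$, on which we set $\chi=1$. Let $\Lambda$ be the set of pairs
$(i,b_{-i})$, so that $|\Lambda|=k^n/2$. For $x\in[0,1]^\Lambda$, let $A_x$ be the
auction that offers bidder $i$ the price $2H$ with probability $x_{(i,b_{-i})}$,
and $H$ otherwise. Its expected revenue on $b$ is $H(n+(Mx)_b)$, where the matrix
$M$ is defined by
\[
(Mx)_b=\sum_i\chi(b_i)\,x_{(i,b_{-i})} .
\]
In a deterministic auction, replace every price that is at most $H+n$ by $H$, and
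every other price by $2H$. This gives an auction $A_g$ with $g\in\{0,1\}^\Lambda$,
and lowers the revenue by at most $n^2=H$. Let $\delta=\sqrt n/400$. It suffices
to find an $x$ such that, for every such $g$, some entry of $M(g-x)$ is less than
$-\delta$.

We first find a large minor of $M$. We have $MM^{\mathsf T}=k\sum_i\Pi_i$, where
$\Pi_i$ is the orthogonal projection onto $\chi$ in the $i$th factor of
$(\mathbb R^k)^{\otimes n}$. These projections commute. So all nonzero eigenvalues
of $MM^{\mathsf T}$ are at least $k$, and its rank is
\[
d=k^n-(k-1)^n\ge(1-e^{-1/2})k^n\ge k^n/3 .
\]
By the Cauchy--Binet formula, the squares of the $d\times d$ minors of $M$ sum to
the product of these eigenvalues, which is at least $k^d$. There are at most
$2^{k^n+|\Lambda|}\le25^d$ minors. Hence some $d\times d$ submatrix $M'$ has
$|\det M'|\ge(\sqrt k/5)^d$.

Let $K_g$ be the set of $x\in[0,1]^\Lambda$ for which all entries of $M(g-x)$ are
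at least $-\delta$. Every column of $M$ sums to zero, so for $x\in K_g$ we have
$\|M(g-x)\|_1\le2\delta k^n\le6\delta d$. Fix the coordinates of $x$ outside the
columns of $M'$. Then $M'$ maps the resulting slice of $K_g$ into a
$d$-dimensional $\ell_1$ ball of radius $6\delta d$. Integrating over the fixed
coordinates gives
\[
\operatorname{vol}(K_g)\le\frac{(12\delta d)^d}{d!\,|\det M'|}
\le\Bigl(\frac{60e\delta}{\sqrt k}\Bigr)^d<3^{-d}.
\]
There are only $2^{|\Lambda|}\le3^d$ choices of $g$, so the sets $K_g$ do not
cover the cube.
\end{proof}

\section{Discussion}

For digital goods with polynomially many bid values, and under the hardness
assumption, randomness gains a polynomial time seller only a vanishing fraction of
the revenue on every bid vector where that revenue is at least $hn^{\Omega(1)}$.
For a seller who may use polynomial advice, the same holds unconditionally. The
proof uses only that the objective is a sum over the bidders and that each bidder
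may be served with separate coins.

Several gaps remain. Our assumption concerns nondeterministic circuits, whereas
hardness against ordinary circuits suffices for $\mathsf P=\mathsf{BPP}$~\cite{IW}.
Does the weaker assumption suffice for auctions? Can the factor $n^\eta$ be made
polylogarithmic? Finally, the auction in Theorem~\ref{t:lower} comes from a volume
argument. We do not know whether a polynomial time random auction can force a loss
of order $h\sqrt n$.

\end{document}
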